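# The Price of Splitting: Optimal Weak-to-Strong Learning on Many Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Majority-of-5 achieves the optimal error for weak-to-strong learning by running AdaBoost on five pieces of the training set that never interact. We determine what is possible when $m$ i.i.d. examples are split among $k$ machines. Let $u=d/\gamma^2$, where $d$ is the VC-dimension of the base class and $\gamma$ is the advantage. For every fixed number of rounds and every communication budget, we find the smallest achievable expected error up to constant factors, provided that $d$ is at least logarithmic in $k$ and the budget.

In one round, nothing beats the better of ignoring all machines but one and shipping raw data. Two rounds recover the optimal error $O(u/m)$ with $O(u)$ examples sent per machine. For every even $r$, a total of $\Theta(uk^{2/r})$ example-sized words is necessary and sufficient in $r$ rounds. The lower bound allows arbitrary messages, arbitrary output classifiers and unlimited computation. The case $\gamma=1/2$ gives the same characterization for realizable PAC learning.

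## 1 Introduction

Boosting builds an accurate classifier from a base learner that is only slightly better than chance. Its best known instance, AdaBoost [12], repeatedly reweighs one training set, and so expects all of the data to be in one place. Large training sets are usually spread over many machines. We ask how much these machines must communicate to learn as well as a single machine holding everything.

**Weak-to-Strong Learning.** Let $\mathcal H\subseteq\{-1,1\}^{\mathcal X}$ have VC-dimension at most $d\ge1$, let $\Delta(\mathcal H)$ be its convex hull, and let $0<\gamma\le 1/2$. A distribution $\mathcal D$ over $\mathcal X\times\{-1,1\}$ is *$\gamma$-realizable* if some $f\in\Delta(\mathcal H)$ has $yf(x)\ge2\gamma$ almost surely. Every weighting of a sample from $\mathcal D$ then admits an $h\in\mathcal H$ of weighted error at most $1/2-\gamma$, and a *$\gamma$-weak learner* is a procedure that finds one.

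The goal is a classifier $g$ with small $\operatorname{er}_{\mathcal D}(g)=\Pr_{(x,y)\sim\mathcal D}[g(x)\ne y]$. For $\gamma=1/2$ this is realizable PAC learning. Throughout, we write $u=d/\gamma^2$.

**Sample Complexity.** Larsen and Ritzert [18] showed that the optimal error from $m$ examples is of order $u/m$. Høgsgaard, Larsen and Mathiasen [15] attained it with Majority-of-5, which runs AdaBoost on five disjoint pieces of the data and takes a vote. They proved that, on $m$ i.i.d. examples from any $\gamma$-realizable $\mathcal D$, its output satisfies
$$\mathbb E[\operatorname{er}_{\mathcal D}(g)]\le C_0\,u/m \tag{1}$$
for a universal constant $C_0$. Høgsgaard and Larsen [14] later reduced five to three.

**Many Machines.** As [15] points out, the five pieces can be handled by five machines. This does not scale. With $k$ pieces of size $n=m/k$, the same analysis gives only $O(u/n)$, a factor $k$ above optimal. Could a cleverer way of merging locally trained models avoid this loss? If not, how much interaction does optimality require?

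### 1.1 Our Contributions

We answer both questions in the following model. Each of $k$ machines holds $n$ independent examples from $\mathcal D$, and $m=kn$. One machine is the *coordinator* and the others are *workers*. In a *round*, the coordinator broadcasts a message and every worker replies with a possibly empty sequence of *words*. A word is an arbitrary string of $\lceil\log_2(2|\mathcal X|)\rceil$ bits, the length of one labeled example. After $r$ rounds, the coordinator outputs any classifier $g$.

The *cost* of a protocol is the expected total number of words sent by the workers, in the worst case over $\gamma$-realizable $\mathcal D$. Broadcasts are free. The machines know $\mathcal H$, share randomness and have unlimited computation.

We show that a budget of $B$ words is worth as much as $N_r(B)$ centrally stored examples, where
$$N_r(B)=\begin{cases}\min\{m,\ n\,(B/u)^{r/2}\}& r\text{ even},\\[2pt] \min\{m,\ \max\{n,B\}\,(B/u)^{(r-1)/2}\}& r\text{ odd}.\end{cases}$$

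**Theorem 1.** *There is a universal constant $c$ such that the following holds for all integers $k\ge1$, $n,B\ge u$ and $0\le r<n$, with $A=(r+2)^c$.*

1. *For every $\mathcal H$ of VC-dimension at most $d$, there is an $r$-round protocol of cost at most $AB$ such that every $\gamma$-realizable $\mathcal D$ has*
$$\mathbb E[\operatorname{er}_{\mathcal D}(g)]\le \frac{A\,u}{N_r(B)}.$$
2. *Assume $d\ge A\ln(kB)$. There are a finite $\mathcal X$ and an $\mathcal H$ of VC-dimension at most $d$ such that every $r$-round protocol of cost at most $B$ has, for some $\gamma$-realizable $\mathcal D$,*
$$\mathbb E[\operatorname{er}_{\mathcal D}(g)]\ge \frac{u}{A\,N_r(AB)}.$$
*For $\gamma=1/2$ it suffices to assume $d\ge A\ln(2k)$.*

For fixed $r$, the two bounds agree up to a constant factor, simultaneously in $d,\gamma,n,k$ and $B$.

For $r=1$ and $B\le m$, the optimal error is $\Theta(u/\max\{n,B\})$. If each worker sends $b$ words, the error therefore exceeds the centralized optimum by a factor $\Omega(\min\{k,n/b\})$. This covers every way of training locally and merging afterwards. In particular, the factor $k$ lost by a vote over $k$ pieces cannot be recovered from messages of $n/k$ words each.

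A second round changes the picture. For fixed $r$ and $k$ above a large enough constant, Theorem 1 gives the following costs of attaining the optimal error $O(u/m)$.

| Rounds | Necessary and sufficient cost |
|---|---|
| $1$ | $\Theta(m)$ |
| $2$ | $\Theta(uk)$ |
| even $r\ge2$ | $\Theta(u\,k^{2/r})$ |
| odd $r\ge3$ | $\Theta(u\min\{k^{2/(r-1)},(m/u)^{2/(r+1)}\})$ |

With two rounds, the cost no longer depends on $m$. Rounds also come in pairs: when $B\le n$, round $2i+1$ improves the error of $2i$ rounds by at most a constant factor.

The protocol behind part 1 is Algorithm 1. Its workers send only examples, so it also applies to infinite domains. It calls the weak learner $O((r+1)\gamma^{-2}\ln m)$ times, and each broadcast is a single classifier.

> **Algorithm 1:** FilteredMajority, for even $r$
>
> **Input:** Batches $S_0,\dots,S_r$ of $n_1$ examples each, held by the coordinator. Batches $S'_1,\dots,S'_r$ of $n_2\ge n_1$ examples each, spread over the workers.
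>
> 1. Let $\lambda(i)=\min\{n_1(B/u)^i,\ n_2\}$.
> 2. The coordinator runs Majority-of-5 on $S_0$ to obtain $h_0$.
> 3. For $t=1,\dots,r$:
>    - The coordinator broadcasts $h_{t-1}$.
>    - Each example of $S'_t$ that is misclassified by $i\ge1$ of $h_0,\dots,h_{t-1}$ is sent independently with probability $\lambda(i)/n_2$.
>    - The coordinator obtains $h_t$ by running Majority-of-5 on a random mix of $S_t$ and the received examples (Lemma 2).
> 4. Return $g=\operatorname{sign}(h_0+\dots+h_r)$.

**Scope.** Our main contribution is the lower bound. As in [15], the guarantees concern expected error. For growing $r$, a gap polynomial in $r$ remains in both the cost and the error. We do not determine the optimal error when the assumption on $d$ fails. For $\gamma<1/2$, our definition requires weak learnability on the support of $\mathcal D$, not on all of $\mathcal X$.

## 2 Previous Distributed Learners

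Balcan, Blum, Fine and Mansour [2] and Daumé et al. [9] used boosting to learn from arbitrarily partitioned data while communicating $O(d\ln(1/\varepsilon))$ examples. The former also trade rounds for communication. For a random partition, Daumé et al. [8] observe that one machine alone has error $\tilde O(d/n)$, and then turn to adversarial partitions. Theorem 1 describes the whole range between $d/n$ and $d/m$.

Algorithm 1 uses known ideas. It combines boosting by filtering [21, 11] with Clarkson's reweighting [6], run with a large multiplier as in Assadi, Karpov and Zhang [1]. The exponent $2/r$ also appears in the multi-pass learner of Chen, Papadimitriou and Peng [5]. What we add is the use of the coordinator's sample and of (1), which gives a bound without logarithmic factors.

The closest lower bound is due to Kane, Livni, Moran and Yehudayoff [16]. For two parties exchanging examples and bits, they prove a bound of $\tilde\Omega(d+\ln(1/\varepsilon))$, and one of $\tilde\Omega((1/\varepsilon)^{1/r})$ for half-planes in $r$ rounds. The memory lower bounds of [5] cover one pass for general learners and several passes for proper learners. Both works give the parties data from different distributions. In our model, each machine can learn a good classifier on its own, and rare examples land on random machines.

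Random partitions have been studied for other communication problems by Chakrabarti, Cormode and McGregor [4]. Dagan and Feldman [7] show that learning large-margin classifiers needs interaction when each example must be compressed to few bits. Our model allows whole examples and joint encodings of many examples. For smooth parametric problems, averaging local models once can be optimal [20], in contrast to our result for $r=1$. Lower bounds for parallel boosting [17] count rounds of calls to the weak learner, which are free in our model.

Our lower bound borrows three tools: the density-restoring partitions of Göös, Pitassi and Watson [13], polynomial secret sharing [22], and random base classes as in [18]. Graphs of lines over finite fields appear in the hard instances of [5, 10]. The round-by-round unlocking below is in the spirit of pointer chasing [19].

## 3 Analysis of FilteredMajority

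We think of $\lambda(i)$ as the rate at which the coordinator sees points that have been misclassified $i$ times. Each $h_t$ will have error $O(u)$ when points are weighted by this rate. The final vote errs only on points that are misclassified once more after reaching rate $\lambda(r/2)$, so such points are rare. We need (1) for a sample with two sources.

**Lemma 2.** *Let $\mathcal D_1,\mathcal D_2$ be $\gamma$-realizable by the same $f$. Given independent i.i.d. samples of sizes $m_1,m_2\ge0$ from them, one run of Majority-of-5 yields an $h$ with*
$$\mathbb E[m_1\operatorname{er}_{\mathcal D_1}(h)+m_2\operatorname{er}_{\mathcal D_2}(h)]=O(u).$$

*Proof of Theorem 1, part 1.* For $k=1$ the claim is (1), so let $k\ge2$ and put $R=r+1$. First let $r$ be even, and run Algorithm 1 with $n_1=\lfloor n/R\rfloor$ and $n_2=\lfloor(m-n)/R\rfloor$. Let $e_t(x,y)$ count the mistakes of $h_0,\dots,h_{t-1}$ on $(x,y)$, and define
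$$W_t=\mathbb E_{\mathcal D}\big[\lambda(e_t)1\{h_t(x)\ne y\}\big],\qquad \Lambda_t=\mathbb E_{\mathcal D}\big[\lambda(e_t)1\{e_t\ge1\}\big].$$

We claim that $\mathbb E[W_t]=O(u)$. Condition on $h_0,\dots,h_{t-1}$. If $\Lambda_t=0$, the claim is immediate from (1) or Lemma 2. Otherwise the number $m_2$ of examples sent in round $t$ is binomial with mean $\Lambda_t$, so $\mathbb E[1/(m_2+1)]\le1/\Lambda_t$. Given $m_2$, these examples are i.i.d. from the distribution $\mathcal D_t$ proportional to $\lambda(e_t)1\{e_t\ge1\}\mathcal D$. Lemma 2 and $\operatorname{er}\le1$ give
$$\mathbb E[n_1\operatorname{er}_{\mathcal D}(h_t)]=O(u),\qquad \mathbb E[\operatorname{er}_{\mathcal D_t}(h_t)\mid m_2]=O(u/(m_2+1)).$$
The claim follows because $W_t\le n_1\operatorname{er}_{\mathcal D}(h_t)+\Lambda_t\operatorname{er}_{\mathcal D_t}(h_t)$.

A mistake multiplies the rate of a point by at most $B/u$. Charging each point to its most recent mistake gives $\Lambda_t\le(B/u)\sum_{t'<t}W_{t'}$. The cost is therefore $\sum_t\mathbb E[\Lambda_t]=O(R^2B)$.

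If $g$ errs on a point, then some $h_t$ errs on it with $e_t=r/2$. Hence $\lambda(r/2)\operatorname{er}_{\mathcal D}(g)\le\sum_tW_t$. Since $\lambda(r/2)\ge N_r(B)/(4R)$, the expected error is $O(R^2u/N_r(B))$.

For odd $r$, the workers use the first round to hand over at most $B$ examples, so that the coordinator holds $n'=\min\{\max\{n,B\},\lfloor m/2\rfloor\}$ of them. We then run Algorithm 1 for $r-1$ rounds with $n_1=\lfloor n'/R\rfloor$ and $n_2=\lfloor(m-n')/R\rfloor$. Now $\lambda((r-1)/2)\ge N_r(B)/(12R)$, and the same analysis applies. ∎

*Proof of Lemma 2.* Let $m'=m_1+m_2$. If $m'<20$, any $h$ works. Otherwise draw $\lfloor m'/4\rfloor$ independent types, each equal to $i\in\{1,2\}$ with probability $m_i/m'$. By Markov's inequality, with probability at least $1/2$ neither type $i$ occurs more than $m_i$ times. Redraw until this holds, and replace each type $i$ by an unused example from $\mathcal D_i$.

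The result is an i.i.d. sample from $(m_1\mathcal D_1+m_2\mathcal D_2)/m'$, conditioned on an event of probability at least $1/2$. By (1), Majority-of-5 has expected error at most $2C_0u/\lfloor m'/4\rfloor$ under this mixture. ∎

## 4 Analysis of Arbitrary Protocols

We now prove part 2 of Theorem 1, starting with the main ideas.

Every example has a hidden *level* $\ell\in\{0,\dots,r+1\}$ and the label $(-1)^\ell$. There are secret keys $w_1,\dots,w_{r+1}$. An example of level at least $t$ carries a share of $w_t$, while other examples carry noise in its place. Whoever knows $w_t$ can recognize its shares, but any $s\approx u$ shares look like noise. Positive levels are so rare that no machine holds $s$ shares. In addition, level $\ell+2$ is rarer than level $\ell$ by a factor $\eta\approx u/B$.

In the first round, the workers can single out level 1 by its label and send enough shares to reveal $w_1$. Level 2, however, is hidden inside level 0, and $B$ examples chosen blindly contain too few shares of $w_2$. Once $w_1$ is known, level 2 stands out, but level 3 is still hidden inside level 1. Each round thus reveals one key. After $r$ rounds, levels $r$ and $r+1$ still look alike and have opposite labels. Only every second level costs a factor $\eta$, which explains the exponent $r/2$.

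Two difficulties remain. First, messages need not be examples. We show that $B$ arbitrary words essentially expose $O(B)$ examples, and that all other information they carry is harmless. Second, the secrecy threshold must be about $d/\gamma^2$ although $\mathcal H$ has VC-dimension only $d$. For this we let a key consist of roughly $\gamma^{-2}$ random base hypotheses, each slightly biased on the shares.

### 4.1 Formal Analysis

**Preliminaries.** Let $\Omega$ be a set of size $Q$. Each element has a *name*, and two independent uniform elements have the same name with probability at most $Q^{-1/2}$. A tuple over $\Omega$ is *generic* if its names are distinct. We write $YZ$ for concatenation and $|Z\cap Z'|$ for the number of elements that occur in both tuples.

An *$(s,\xi)$-lock* on $\Omega$ consists of a random key $w$, distributions $P_w$ on $\Omega$, and numbers $T_w(Y)\ge0$ for generic tuples $Y$ of length at most $s$, with $T_w(\emptyset)=1$. For all $Y,Z,Z'$ of length at most $s$ such that $YZ$ and $YZ'$ are generic, we require:

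- **(L1)** $\prod_{z\in Y}(QP_w(z))\ge(1-\xi)^{|Y|}\,T_w(Y)$ for every key $w$.
- **(L2)** $\mathbb E_w[T_w(Y)T_w(Z)]\ge1-\xi$.
- **(L3)** $\mathbb E_w[T_w(Y)T_w(Z)T_w(Z')]\le(1+\xi)\,Q^{|Z\cap Z'|/2}$.

Thus $T_w$ is a truncated likelihood ratio of shares against noise. The next lemma is proved in Section 4.2.

**Lemma 3.** *There is a universal constant $C_1\ge1$ for which the following holds. Let $R,s\ge1$ be integers with $s\le u/(C_1R^4)$, and let $0<\xi\le1/(100uR)$. Assume that $\gamma>1/(24R)$ or $d\ge C_1\ln(1/\xi)$. Then there exist*

- *an $(s,\xi)$-lock on a set $\Omega$ of size $Q\ge\xi^{-16}$,*
- *sets $O_w\subseteq\Omega$ with $|O_w|\ge(1-\xi)Q$, and*
- *a class $\mathcal H$ on $\Omega^R$ of VC-dimension at most $d$,*

*such that for all keys $w_1,\dots,w_R$, some $f\in\Delta(\mathcal H)$ has $(-1)^\ell f(z^1,\dots,z^R)\ge2\gamma$ whenever $0\le\ell\le R$, $z^t\in\operatorname{supp}P_{w_t}$ for $t\le\ell$, and $z^t\in O_{w_t}$ for $t>\ell$.*

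For the rest of Section 4.1, fix $R=r+1$, $n_0=\min\{n,B\}$ and
$$\sigma=\Big\lfloor\frac{u}{40C_1R^4}\Big\rfloor,\qquad s=40\sigma,\qquad \xi=(100kn_0)^{-4R},\qquad \eta=\frac{\sigma}{12000RB}.$$
When the constant $c$ is large enough, the assumption on $d$ in Theorem 1 ensures that Lemma 3 applies and that
$$\sigma\ge\max\{1000R\ln(2k),\ u/(80C_1R^4)\}.\tag{2}$$
Let $\mathcal X=\Omega^R\cup\{*\}$, and extend each $h\in\mathcal H$ by $h(*)=1$. This does not change the VC-dimension.

The levels $0,\dots,R$ have probabilities
$$\mu_1=\frac{\sigma}{8n_0},\qquad \mu_2=\frac\eta2,\qquad \mu_{\ell+2}=\eta\mu_\ell\quad(\ell\ge1),$$
and $\mu_0$ takes the remaining mass. Since $\sigma\le n_0\le B$, we have
$$\sum_{\ell\ge1}\mu_\ell\le\frac{\sigma}{2n_0}\le\frac12,\qquad \mu_0\ge\mu_1\ge\dots\ge\mu_R,\qquad \mu_{\ell+2}\le\eta\mu_\ell\quad(0\le\ell\le R-2).\tag{3}$$

For $\mathbf w=(w_1,\dots,w_R)$, the distribution $\mathcal D_{\mathbf w}$ first draws a level $\ell$. It then independently draws $z^t\sim P_{w_t}$ for $t\le\ell$ and $z^t$ uniformly from $O_{w_t}$ for $t>\ell$. It outputs $((z^1,\dots,z^R),(-1)^\ell)$. By Lemma 3, it is $\gamma$-realizable. We write $\operatorname{er}_\ell$ for the error under $\mathcal D_{\mathbf w}$ conditioned on level $\ell$.

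**Analysis.** The lower bound follows from the fact that the last two levels cannot be told apart.

**Lemma 4.** *Let each of the $k$ machines hold $n_0$ examples from $\mathcal D_{\mathbf w}$, where the keys are independent. If an $r$-round protocol sends more than $20B$ words with probability at most $1/10$, then*
$$\mathbb E[\operatorname{er}_r(g)+\operatorname{er}_{r+1}(g)]\ge3/4.$$

*Proof of Theorem 1, part 2.* A protocol of cost at most $B$ exceeds $20B$ words with probability at most $1/20$. If $n\le B$, Lemma 4 and (3) give an expected error of at least $\mu_R/2$ for some $\mathbf w$.

If $n>B$, put $p=B/(2n)$. Let $\mathcal D'_{\mathbf w}$ draw from $\mathcal D_{\mathbf w}$ with probability $p$ and output $(*,1)$ otherwise. This distribution is also $\gamma$-realizable. A machine with $n_0=B$ examples from $\mathcal D_{\mathbf w}$ can simulate $n$ examples from $\mathcal D'_{\mathbf w}$, using $(*,1)$ if it runs out. By a Chernoff bound, some machine runs out with probability at most $ke^{-B/6}\le1/20$.

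Lemma 4 therefore applies to the simulated protocol. The original protocol, run on $\mathcal D'_{\mathbf w}$, thus has $\mathbb E[\operatorname{er}_r(g)+\operatorname{er}_{r+1}(g)]\ge3/4-2/20$. Its expected error is at least $p\mu_R/2$ for some $\mathbf w$.

In both cases the expected error is at least
$$\frac{n_0\mu_R}{4n}=\begin{cases}\dfrac{\sigma}{32n}\,\eta^{r/2}& r\text{ even},\\[8pt] \dfrac{\sigma}{96000R\max\{n,B\}}\,\eta^{(r-1)/2}& r\text{ odd}.\end{cases}$$
By (2) we have $\eta\ge u/(AB)$ and $\sigma/(96000R)\ge u/A$ for large $c$. This proves the theorem when $N_r(AB)<m$.

When $N_r(AB)=m$, use the instance for zero rounds, one machine with $m$ examples, and budget $\lceil u\rceil$. That machine can simulate any protocol, and the bound just proved gives it an expected error of $\Omega(u/m)$. ∎

We now prepare the proof of Lemma 4. Give the coordinator two additional *test points*, of levels $r$ and $r+1$, which the protocol ignores. There are then $M=kn_0+2$ examples. Let $I_t\subseteq[M]$ index those of level at least $t$. The vector in $\Omega^M$ formed by their entries $z^t$, over all $M$ examples, is called *layer $t$*. We also *mark* each example independently with probability $\eta$. The protocol does not see the marks.

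For $0\le t\le R$, *world $t$* is the following experiment. Keys, levels, labels and marks are drawn as above. For $t'\le t$, the entries of layer $t'$ indexed by $I_{t'}$ are drawn from $P_{w_{t'}}$. All other entries are uniform in $\Omega$. Since $|O_w|\ge(1-\xi)Q$, world $R$ is within total variation distance $MR\xi$ of the real experiment.

We put the protocol in a normal form. Extend it arbitrarily to all inputs. Make all coins, all messages and the coordinator's training examples public, so that broadcasts are redundant. Within a round, let the workers speak in a fixed order, each still using only its own data and what was public before that round. Cut each message to $20B+1$ words, and halt with $g\equiv1$ after the first message that brings the total above $20B$. In the real experiment, this changes the output with probability at most $1/10$.

A transcript is now a list of at most $41B$ triples (round, worker, word). There are at most $8Q^R$ words, so the number of transcripts is at most
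$$(8RkQ^R+1)^{41B}\le Q^{82RB}.\tag{4}$$

An *audit after $t$ rounds* is a short deterministic continuation of the first $t$ rounds. The workers are told all levels and marks and then speak one at a time, with at most $Q^\sigma$ possible transcripts. The audit accepts or rejects based on its transcript, the public information and the test points. Audits are only a device for the proof. Define
$$\delta_{-1}=0,\qquad \delta_t=2k\delta_{t-1}+3ke^{-\sigma/16}+8M\sqrt\xi.$$

**Lemma 5.** *For $0\le t\le r$, the acceptance probabilities of any audit after $t$ rounds in worlds $t$ and $t+1$ differ by at most $\delta_t$.*

*Proof of Lemma 4.* In world $r$, the two test points have the same distribution given the keys and the training data. They have opposite labels, so the probabilities that $g$ errs on them sum to $1$. Each of these two events is decided by an audit after $r$ rounds in which nobody speaks.

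Move to world $R$, then to the real experiment, and finally to the original protocol. Each of the two probabilities changes by at most $\delta_r+MR\xi+1/10$. By (2) and the choice of $\xi$,
$$\delta_r\le(2k)^R\big(3ke^{-\sigma/16}+8M\sqrt\xi\big)\le\tfrac1{100},\qquad MR\xi\le\tfrac1{100}.$$
The sum therefore remains at least $3/4$. ∎

For Lemma 5, we need to describe what a transcript reveals about one layer. A nonempty set $S\subseteq\Omega^J$ is *$(F,\rho)$-structured* if its elements agree on the coordinates $F\subseteq J$, and a uniform $U\in S$ satisfies
$$\Pr[U_G=z]\le Q^{-\rho|G|}\qquad\text{for all }G\subseteq J\setminus F\text{ and }z\in\Omega^G.$$
We call the coordinates in $F$ *fixed*. A *box* in $\Omega^M$ is a product of one nonempty set per machine. It is structured if all of its factors are.

The first of the next two lemmas is a tail bound for the partition of [13]. The second says that a structured box does not open a lock unless it fixes many shares.

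**Lemma 6.** *There is a deterministic rule that, given an $(F_0,\rho)$-structured set and a subset $E$ of it, partitions $E$ into parts that are each $(F,\rho-1/8)$-structured for some $F\supseteq F_0$. It has the following property.*

*Partition an $(F_0,\rho)$-structured box $S$ into at most $Q^b$ boxes, and apply the rule to every factor of each. Then a uniform point of $S$ lies in a refined box with $|F\setminus F_0|\ge16(b+1)$ with probability at most $3/Q$.*

**Lemma 7.** *Let $I\subseteq[M]$ contain at most $s$ coordinates of each machine. Partition $\Omega^M$ into boxes, each $(F,3/4)$-structured for its own $F$. Let $\beta$ be the uniform measure of the boxes with $|F\cap I|>s$.*

*Let $U$ be uniform in $\Omega^M$. Obtain $\tilde U$ from $U$ by drawing a key $w$ and redrawing the coordinates in $I$ independently from $P_w$. Then the distributions of the boxes containing $U$ and $\tilde U$ are within total variation distance $\beta+7M\sqrt\xi$.*

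*Proof of Lemma 5.* We use induction on $t$. Let $V$ denote all randomness other than layer $t+1$ and the key $w_{t+1}$. It has the same distribution in worlds $t$ and $t+1$. Given $V$, layer $t+1$ is distributed as $U$ in world $t$ and as $\tilde U$ in world $t+1$, with $I=I_{t+1}$.

For fixed $V$, we partition the possible values of layer $t+1$. First fix all of the coordinator's coordinates, which gives structured boxes with $\rho=1$. Next split by the transcript of the first $t$ rounds. This again gives boxes: the factor of a worker consists of the values that, together with its other layers and its labels, reproduce its messages. Finally, apply Lemma 6 to obtain structured boxes with $\rho=7/8$.

Let $G$ be the set of worker coordinates that are fixed in the box containing the actual layer $t+1$. It is a function of the training examples and the coins, so it is defined in every world.

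*Step 1: few shares are fixed.* We show that in world $t$,
$$\Pr[|G\cap I_{t+1}|>\sigma]\le3/Q+2k\big(\delta_{t-1}+e^{-\sigma/16}\big).\tag{5}$$
For $t=0$ the set $G$ is empty, so let $t\ge1$.

A worker's part of $G$ is determined by its own examples, the public information after $t-1$ rounds, and whether it gets to speak in round $t$. For $0\le i<k$, let $G^{(i)}$ be the set obtained by assuming that exactly the first $i$ workers speak in round $t$. If the protocol has already halted, put $G^{(i)}=G$. Then $G=G^{(i)}$ for some $i$, and every worker knows its part of every $G^{(i)}$ after $t-1$ rounds.

Consider the event
$$\mathcal E_i=\big\{G^{(i)}\text{ contains at most }\sigma/4\text{ marked examples, and }|G^{(i)}\cap I_{t+1}|>\sigma\big\}.$$
It is decided by an audit after $t-1$ rounds. In a first pass, the workers in turn announce themselves once per marked example in $G^{(i)}$, stopping as soon as the count exceeds $\sigma/4$. In a second pass they do the same for $G^{(i)}\cap I_{t+1}$, stopping as soon as the count exceeds $\sigma$. There are at most $2\sigma$ announcements, and hence at most $(2k+1)^{2\sigma}\le Q^\sigma$ transcripts.

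In world $t-1$, an example depends on its level $\ell$ only through the parity of $\ell$ and $\min\{\ell,t-1\}$. Condition on these two quantities for all examples, together with the keys, the layers and the coins. This determines $G^{(i)}$. The levels of the workers' examples remain independent, and by (3) each is at least $t+1$ with probability at most $\eta$. Chernoff bounds now cover two cases.

- If $\eta|G^{(i)}|\le\sigma/2$, then $|G^{(i)}\cap I_{t+1}|>\sigma$ has probability at most $e^{-\sigma/6}$.
- Otherwise, $G^{(i)}$ has at most $\sigma/4$ marks with probability at most $e^{-\sigma/16}$.

So $\mathcal E_i$ has probability at most $e^{-\sigma/16}$ in world $t-1$. By the induction hypothesis, it has probability at most $\delta_{t-1}+e^{-\sigma/16}$ in world $t$.

In world $t$, Lemma 6 and (4) give $|G|<16(82RB+1)\le\sigma/(8\eta)$, except with probability $3/Q$. The marks are independent of everything else. By Markov's inequality, such a $G$ has at most $\sigma/4$ marks with conditional probability at least $1/2$. Hence
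$$\tfrac12\big(\Pr[|G\cap I_{t+1}|>\sigma]-3/Q\big)\le\sum_{i<k}\Pr[\mathcal E_i],$$
which proves (5).

*Step 2: the audit.* Now take any audit after $t$ rounds. For fixed $V$, split each of our boxes by the audit's transcript and apply Lemma 6 with $b=\sigma$. This gives structured boxes with $\rho=3/4$, and the verdict of the audit is constant on each. In world $t$, fewer than $16(\sigma+1)\le32\sigma$ further coordinates are fixed, except with probability $3/Q$.

By (3) and a Chernoff bound, each machine has at most $\sigma$ training examples of positive level, except with probability $ke^{-\sigma/6}$ over $V$. For such $V$, Lemma 7 applies. A box with $|G\cap I_{t+1}|\le\sigma$ and at most $32\sigma$ further fixed coordinates fixes at most
$$(\sigma+2)+\sigma+32\sigma\le s$$
coordinates of $I_{t+1}$, where the first term counts those of the coordinator. Averaging over $V$, the two acceptance probabilities differ by at most
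$$ke^{-\sigma/6}+\Pr[|G\cap I_{t+1}|>\sigma]+3/Q+7M\sqrt\xi,$$
with the probability taken in world $t$. By (5) and $6/Q\le M\sqrt\xi$, this is at most $\delta_t$. ∎

It remains to prove the two lemmas about boxes.

*Proof of Lemma 6.* Let $S_j$ be the given structured set, and let $E'$ be the part of $E$ that is not yet covered. Choose a maximal set $G$, disjoint from $F_0$, such that some $z$ has $\Pr_{U\in E'}[U_G=z]\ge Q^{-(\rho-1/8)|G|}$. The empty set qualifies, and ties are broken in a fixed way. Make $E''=\{U\in E':U_G=z\}$ a part and repeat. By maximality, $E''$ is $(F_0\cup G,\rho-1/8)$-structured.

Since $S_j$ is structured,
$$|E'|\,Q^{-(\rho-1/8)|G|}\le|E''|\le|S_j|\,Q^{-\rho|G|},$$
and so $|E'|\le|S_j|Q^{-|G|/8}$. Apply this to the first part with $|G|\ge i$. All later parts lie in the current $E'$, so the parts with $|G|\ge i$ cover at most a $Q^{-i/8}$ fraction of $S_j$. Using $Q^{1/16}\ge1/\xi\ge2k$, we get
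$$\sum_{E''}\frac{|E''|}{|S_j|}\,Q^{|G|/16}\le\sum_{i\ge0}Q^{-i/16}\le1+\frac1k.$$
Multiplying over the $k$ factors and summing over the at most $Q^b$ boxes gives $\mathbb E[Q^{|F\setminus F_0|/16}]\le3Q^b$. Markov's inequality completes the proof. ∎

*Proof of Lemma 7.* For a box $S$, let $L(S)=\Pr[\tilde U\in S]/\Pr[U\in S]$. Let $p(S)$ be the probability that $U$ is not generic, given $U\in S$. We show that every box with $|F\cap I|\le s$ satisfies
$$1-L(S)\le(M+1)\xi+k\sqrt{14\xi+4p(S)}.\tag{6}$$
This suffices. The total variation distance equals $\mathbb E[(1-L(S))_+]$ for the box $S$ containing $U$, and $\mathbb E[p(S)]\le M^2Q^{-1/2}\le\xi$. By Jensen's inequality, the distance is at most $\beta+(M+1)\xi+k\sqrt{18\xi}\le\beta+7M\sqrt\xi$.

Let $Y$ be the tuple of fixed values on $F\cap I$. If $Y$ is not generic, then $p(S)=1$ and (6) is trivial. Otherwise, for a uniform point of $S$, let $Z_j$ be the tuple of its entries in $I\setminus F$ that belong to machine $j$. Define
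$$\varphi_j(w)=\mathbb E\big[T_w(Z_j)\,1\{YZ_j\text{ is generic}\}\big].$$
Let $\pi$ be the measure on keys with density $T_w(Y)$ with respect to the key distribution. By (L2) and (L3), its total mass lies in $[1-\xi,1+\xi]$. Since $S$ is a box, the $Z_j$ are independent, and (L1) gives
$$L(S)=\mathbb E_w\,\mathbb E\Big[\prod_{i\in I}\big(QP_w(U_i)\big)\,\Big|\,U\in S\Big]\ge(1-\xi)^M\int\prod_j\varphi_j\,d\pi.\tag{7}$$

By (L2), $\int\varphi_j\,d\pi\ge(1-\xi)(1-p(S))$. For the second moment, let $Z'_j$ be an independent copy of $Z_j$. For any set $G$ of coordinates of $Z_j$, the probability that all of these entries occur in $Z_j'$ is at most $s^{|G|}Q^{-3|G|/4}$, because $S$ is structured. By (L3),
$$\int\varphi_j^2\,d\pi\le(1+\xi)\sum_GQ^{|G|/2}s^{|G|}Q^{-3|G|/4}\le(1+\xi)\big(1+sQ^{-1/4}\big)^s\le1+4\xi,$$
where we used $s^2Q^{-1/4}\le\xi$.

It follows that $\int(\varphi_j-1)^2d\pi\le7\xi+2p(S)$. Cauchy–Schwarz then gives $\int|\varphi_j-1|\,d\pi\le\sqrt{14\xi+4p(S)}$. Non-negative numbers satisfy $\prod_j\varphi_j\ge1-\sum_j|\varphi_j-1|$. The integral in (7) is therefore at least $1-\xi-k\sqrt{14\xi+4p(S)}$, which proves (6). ∎

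### 4.2 Constructing Locks

*Proof of Lemma 3.* We use polynomials when $\gamma$ is large and random hypotheses when it is small.

**Large advantage, $\gamma>1/(24R)$.** Take a prime $q\ge\xi^{-8}$ and let $\Omega=\mathbb F_q^2$. The name of a point is its first coordinate. The key $w$ is a uniformly random polynomial of degree less than $3s$. Let $P_w$ be uniform on the graph $V_w$ of $w$, let $O_w=\Omega\setminus V_w$, and put $T_w(Y)=q^{|Y|}1\{Y\subseteq V_w\}$.

Property (L1) is immediate. A set of $i\le3s$ points lies on the graph with probability $q^{-i}$ if its names are distinct, and with probability $0$ otherwise. The expectation in (L2) thus equals $1$. The one in (L3) is at most $q^{|Z\cap Z'|}=Q^{|Z\cap Z'|/2}$.

Let $\mathcal H$ consist of the functions $(-1)^{|\{t\,:\,z^t\in V_{w_t}\}|}$, over all choices of keys. The member for the true keys has margin $1\ge2\gamma$ on the required points.

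The graphs have VC-dimension at most $3s$, since $3s$ points of a graph determine it. If $\mathcal H$ shatters $p\ge3s$ points, Sauer's lemma (see [3]) gives $2^p\le(ep/(3s))^{3sR}$, which implies $p\le12sR^2$. As $u<576R^2d$, this is at most $d$ for large $C_1$.

**Small advantage, $\gamma\le1/(24R)$.** Set
$$\theta=12R\gamma\le\tfrac12,\qquad K=\lceil4\gamma^{-2}\ln(1/\xi)\rceil,\qquad Q=\lceil\xi^{-16}e^{4\theta^2K}\rceil,$$
$$N=2^{\lfloor d/2\rfloor},\qquad \Lambda=N^{1/12},\qquad \zeta=\xi^4.$$
We have $Kd\le\xi^{-2}$ and $s\le1/\xi$. For large $C_1$, the assumptions on $s$ and $d$ also give
$$(1+\theta^2)^s\le\Lambda^{1/2},\qquad \Lambda^{-1/2}\le\zeta.\tag{8}$$
We repeatedly use the following case of Hoeffding's inequality:

> $(\star)$ An average of $K$ independent signs deviates from its mean by more than $2\gamma$ with probability at most $2\xi^8$.

Let $\Omega=[Q]$, with each element as its own name. Draw a table of independent, uniformly random functions $g_{i,v}:\Omega\to\{-1,1\}$ for $i\in[K]$ and $v\in[N]$. The key is a uniform $w\in[N]^K$. Put
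$$f_w=\frac1K\sum_ig_{i,w_i},\qquad V_w=\{z:|f_w(z)-\theta|\le3\gamma\},\qquad O_w=\{z:|f_w(z)|\le3\gamma\}.$$
Define the share distribution by
$$QP_w(z)=\frac{1\{z\in V_w\}}{\nu_w}\prod_i\big(1+\theta g_{i,w_i}(z)\big),$$
where $\nu_w$ is the normalizing constant. For a function $g:\Omega\to\{-1,1\}$, let
$$L_g(Y)=\prod_{z\in Y}(1+\theta g(z)),\qquad \tau_g(Y)=L_g(Y)\,1\{L_g(Y)\le\Lambda\}.$$
Finally, set $T_w(Y)=1\{Y\subseteq V_w\}\prod_i\tau_{g_{i,w_i}}(Y)$.

We fix a table with two properties.

- **(a)** Every key has $1/2\le\nu_w\le1+\xi$ and $|O_w|\ge(1-\xi)Q$.
- **(b)** Take any row $i$, any generic $Y,Z,Z'$ of length at most $s$, and any $z\in\Omega$. The averages of $\tau_g(Y)\tau_g(Z)\tau_g(Z')$ and of $\tau_g(Y)\tau_g(Z)g(z)$ over $g=g_{i,1},\dots,g_{i,N}$ are within $\zeta$ of their expectations for a uniformly random $g$.

To see that such a table exists, first fix a key. Then $\nu_w$ is an average of $Q$ independent terms in $[0,e^{2\theta^2K}]$. Each has mean equal to the probability that $K$ independent signs of mean $\theta$ average to within $3\gamma$ of $\theta$. By $(\star)$, this lies in $[1-2\xi^8,1]$. Likewise, each $z$ independently lies outside $O_w$ with probability at most $2\xi^8$. By Hoeffding's inequality, (a) fails for this key with probability at most $3\exp(-\xi^{-14}/2)$. There are only $N^K\le\exp(\xi^{-2})$ keys.

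Each average in (b) has $N$ independent terms in $[-\Lambda^3,\Lambda^3]$. It deviates by more than $\zeta$ with probability at most $2\exp(-\sqrt N\zeta^2/2)\le2\exp(-\xi^{-40}/2)$, by (8). There are at most $2K(Q+1)^{3s}\le\exp(\xi^{-4})$ such averages. A union bound gives a table satisfying both (a) and (b).

We now verify the lock. Property (L1) follows from $\nu_w\le1+\xi$ and $\tau_g\le L_g$.

For (L3), note that $Y$ is disjoint from $Z$ and $Z'$. A uniformly random $g$ therefore has $\mathbb E[L_g(Y)L_g(Z)L_g(Z')]=(1+\theta^2)^{|Z\cap Z'|}$. The coordinates of $w$ are independent, so (b) gives
$$\mathbb E_w[T_w(Y)T_w(Z)T_w(Z')]\le\big((1+\theta^2)^{|Z\cap Z'|}+\zeta\big)^K\le(1+\xi)\,Q^{|Z\cap Z'|/2}.$$

For (L2), a uniformly random $g$ has $\mathbb E[L_g(Y)]=1$. By (8), it also has
$$\mathbb E[L_g(Y)-\tau_g(Y)]\le\mathbb E[L_g(Y)^2]/\Lambda\le\zeta,$$
and the same holds for $Z$. Since $Y$ and $Z$ are disjoint, the non-negative difference $L_g(Y)L_g(Z)-\tau_g(Y)\tau_g(Z)$ has mean at most $2\zeta$. Moreover, $\mathbb E[L_g(Y)L_g(Z)g(z)]=\theta$ for every $z$ in $YZ$. By (b), in every row the average of $\tau_g(Y)\tau_g(Z)$ is within $3\zeta$ of $1$, and the average of $\tau_g(Y)\tau_g(Z)g(z)$ is within $3\zeta$ of $\theta$.

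Now reweigh the keys in proportion to $\prod_i\tau_{g_{i,w_i}}(Y)\tau_{g_{i,w_i}}(Z)$. The coordinates of $w$ stay independent. For $z$ in $YZ$, each sign $g_{i,w_i}(z)$ has mean within $6\zeta\le\gamma$ of $\theta$. By $(\star)$, such a $z$ lies outside $V_w$ with probability at most $2\xi^8$. There are at most $2s$ such points, so
$$\mathbb E_w[T_w(Y)T_w(Z)]\ge(1-3\zeta)^K(1-4s\xi^8)\ge1-\xi.$$

It remains to give the base class. Let $\mathcal H$ consist of the constant $1$ and all functions $(z^1,\dots,z^R)\mapsto\pm g_{i,v}(z^t)$. It has at most $1+2RKN\le N^2\le2^d$ members, so its VC-dimension is at most $d$. Given the keys, take
$$f=\frac{1}{\theta+2R}\Big(\theta+2\sum_{t=1}^R(-1)^tf_{w_t}(z^t)\Big)\in\Delta(\mathcal H).$$
Suppose that $z^t\in V_{w_t}$ for $t\le\ell$ and $z^t\in O_{w_t}$ for $t>\ell$. The expression in parentheses is then within $6R\gamma$ of
$$\theta\Big(1+2\sum_{t=1}^\ell(-1)^t\Big)=(-1)^\ell\theta.$$
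Hence $(-1)^\ell f\ge(12R\gamma-6R\gamma)/(3R)=2\gamma$. ∎
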